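# Multifractional Processes with a Brownian Factor and Optimal Estimation of the Hidden Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Z(t)=\Phi(t,W(t),X(t))$ at $n$ equally spaced times. Here $X$ is a multifractional Brownian motion with exponent function $H\in C^\eta$, $W$ is an independent Brownian motion, and the link $\Phi$ is unknown. If $h=H(t_0)>1/2$, the roughness of $Z$ at $t_0$ is that of $W$, so $h$ is hidden. We ask how accurately $h$ can be recovered through a given link. Near every link satisfying an explicit non-additivity condition, including $wx$ and $w^2+x^2$, the optimal rate is
$$
n^{-\kappa(h)\eta/(2\eta+1)},\qquad \kappa(h)=\max\Big\{3-4h,\ \frac1{2h+1}\Big\}.
$$
The rate is polynomial for all $h\in(1/2,1)$ and changes regime at $h=(1+\sqrt{17})/8$. One adaptive estimator attains it. The lower bound matches exactly, except for a logarithm at the critical value.

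## 1. Introduction

Multifractional Brownian motion (mBm) is a Gaussian process whose regularity varies with time [2, 12]. We use the harmonizable version:
$$
X(t)=B(t,H(t)),\qquad B(t,\alpha)=\int_{\mathbb R}\frac{e^{it\xi}-1}{|\xi|^{\alpha+1/2}}\,d\widetilde B(\xi),\qquad t\in[0,1],
$$
where:

- $H$ is a smooth function with values in $(0,1)$. It is the pointwise Hölder exponent (PHE) of $X$.
- $\widetilde B$ is a complex Gaussian measure, normalized so that, with $\theta=\alpha+\alpha'$ and $C_0$ smooth and positive,
$$
\mathbb E\,B(t,\alpha)B(s,\alpha')=\int\frac{(e^{it\xi}-1)(e^{-is\xi}-1)}{|\xi|^{\theta+1}}d\xi=C_0(\theta)\big(t^\theta+s^\theta-|t-s|^\theta\big).\tag{1.1}
$$

Peng and Zhao [13] model a stock price as an unknown function $\Phi(t,X(t))$ and estimate $H$ by localized generalized quadratic variations (LGQV). They also simulate $W(t)X(t)$ and $W(t)^2+X(t)^2$, which lie outside their theory, and leave such processes for future work. Where $H(t_0)>1/2$, both processes have PHE $1/2$ at $t_0$, so measuring their roughness does not give $H(t_0)$. This suggests a question: *for a given link, how much information about the exponent of the smoother factor remains in the data?*

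The smoother factor leaves two traces. First, it correlates the increments of $Z$. At scale $1/n$ its share of the variance is $n^{1-2h}$, so $n$ observations are worth $n^{3-4h}$ clean ones. Second, it moves the volatility of $Z$. On an interval of length $\delta$ the volatility is measured with error $(n\delta)^{-1/2}$, which equals $\delta^h$ when $\delta=n^{-1/(2h+1)}$. This trace is worth $n^{1/(2h+1)}$ clean observations, but it is masked by the Brownian part of the volatility. Our contributions are the following.

1. We remove that Brownian part, without knowing $\Phi$, by a local regression of the realized variance on $Z$. This gives an adaptive estimator of $h$ (Theorem 4.2).
2. We prove that no procedure improves on the better of the two traces (Theorem 4.3). Knowing $\Phi$ gains at most a logarithm.

Sections 2–5 contain the model, the estimator, the results and examples. Section 6 concludes. The theorems are proved in Sections 7 and 8, and three technical lemmas in the Appendix.

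## 2. A class of multifractional processes with a Brownian factor

We first review the closest work. Estimation of $H$ from an observed mBm is treated in [1, 7]. Shen and Hsing [15] obtain minimax rates, and Mies and Wilkens [11] treat an Itô variant. Unknown links of a single mBm appear in [10, 13].

For the sum of a Brownian motion and an independent fractional Brownian motion (fBm), Cheridito [4] showed that the law is equivalent to Wiener measure when $H>3/4$. For $1/2<H<3/4$, Dozzi, Mishura and Shevchenko [8] obtain the rate $n^{-(3/2-2H)}$; see [3] for local asymptotic normality. Chong, Delerue and Mies [5] obtain optimal rates for mixed semimartingales. They also show that correlation between the two noises restores identifiability above $3/4$.

The rate $n^{-1/(4H+2)}$ is optimal for an fBm observed in noise [9] and for a volatility driven by an fBm [6, 14]. In those volatility models the fBm is the roughest component of the volatility, and it enters the price only through the volatility.

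We borrow lagged products from [5], the ratio of two scales from [7, 13], local polynomial fitting from [15], and the separation of low and high frequencies in lower bounds from [9]. To our knowledge, the regression step, the likelihood bound when both traces are present, and the resulting transition are new.

Our model is
$$
Z(t)=\Phi(U(t)),\qquad U(t)=(t,W(t),X(t)),
$$
observed at $t=0,1/n,\dots,1$. Fix $t_0\in(0,1)$, an integer $\eta\ge2$ and a large constant $L$. We assume the following.

- $W$ is a standard Brownian motion independent of $\widetilde B$.
- $H\in\mathcal H$, meaning that $\|H\|_{C^\eta}\le L$, $1/L\le H\le1-1/L$ and $H(t_0)\ge1/2+1/L$.
- $\Phi\in\mathcal L$, meaning that $\Phi(t,w,x)$ is $C^\infty$ in $(w,x)$ and each $\partial_w^j\partial_x^k\Phi$ is $C^{3/2}$ in $t$, locally uniformly in $(w,x)$. Convergence in $\mathcal L$ refers to these norms on compact sets.

Put $J=\Phi_w\Phi_{wx}-\Phi_x\Phi_{ww}$. The non-additivity condition is
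$$
J(t_0,w,x)\ne0\quad\text{for almost every }(w,x).\tag{N}
$$
Since $J=\Phi_w^2\,\partial_w(\Phi_x/\Phi_w)$, an analytic $\Phi(t_0,\cdot,\cdot)$ with $\Phi_w\not\equiv0$ fails (N) only if, off the zeros of $\Phi_w$, it is locally of the form $F(w+g(x))$. Condition (N) implies that $\Phi_w(t_0,\cdot,\cdot)$ and $\Phi_x(t_0,\cdot,\cdot)$ are nonzero almost everywhere, because the gradient of a $C^1$ function vanishes almost everywhere on its zero set.

## 3. Localized lagged variations

The estimator has a *direct* version and a *variance* version.

- Take a mesh $\delta\in n^{-1}\mathbb N$ and a bandwidth $v$. Put $s_i=i\delta$, $u_i=(s_i-t_0)/v$ and $\nu=\{i:|u_i|\le1\}$.

- For $r\in\{1,2\}$ define
$$
\Delta_{i,r}f=\int\big[f(s_i+r\delta y)-2f(s_i+r\delta(y+1))+f(s_i+r\delta(y+2))\big]\pi(dy).
$$
The measure $\pi$ is the point mass at $0$ in the direct version, and uniform on $[0,1]$ in the variance version. The filter annihilates affine functions and is supported in $[s_i,s_{i+3r}]$.

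- In the **direct version**, $\delta=1/n$ and $A_{i,r}=\Delta_{i,r}Z\cdot\Delta_{i+4r,r}Z$.

- In the **variance version**, for $t\in[l/n,(l+1)/n)$ put
$$
Z^n(t)=Z(l/n),\qquad \widehat V(t)=n\big(Z((l+1)/n)-Z(l/n)\big)^2 .
$$
Cut $\nu$ into consecutive blocks of $m$ indices; the last may be shorter. If block $b$ starts at $i_b$, put $T_b=s_{i_b}$ and
$$
\hat\tau_b=\frac{\sum_j\Delta_{j,1}\widehat V\,\Delta_{j,1}Z^n}{\sum_j(\Delta_{j,1}Z^n)^2},\qquad i_b-m-3\le j\le i_b-4.
$$
This slope uses only observations made before $T_b$. For $i$ in block $b$, set $R_b=\widehat V-\hat\tau_bZ^n$ and $A_{i,r}=\Delta_{i,r}R_b\cdot\Delta_{i+4r,r}R_b$.

- In both versions, let $\widehat P$ be the polynomial of degree less than $\eta$ that solves
$$
\sum_{i\in\nu}u_i^{\,l}\big(A_{i,2}-\widehat P(u_i)A_{i,1}\big)=0,\qquad l=0,\dots,\eta-1.\tag{3.1}
$$
Set $\widehat H=\frac12\log_2\widehat P(0)$, after projecting $\widehat P(0)$ onto $[2,4]$. If any step is undefined, set $\widehat H=3/4$.

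## 4. Estimation of the hidden PHE

Write
$$
M_n(h)=n^{\kappa(h)},\qquad r_n(h)=M_n(h)^{-\eta/(2\eta+1)},\qquad H_c=\frac{1+\sqrt{17}}8\approx0.640 .
$$
The two branches of $\kappa$ meet at $H_c$, the positive root of $4h^2-h-1$. To express uniformity, we allow the link and the exponent function to depend on $n$.

**Proposition 4.1.** *Let $\Phi$ satisfy (N). Let the data come from $(\Phi_n,H_n)$, where $\Phi_n\to\Phi$ in $\mathcal L$ and $H_n\in\mathcal H$, and write $h=H_n(t_0)$. Take deterministic parameters with $\delta\le v\le n^{-c}$ for some $c>0$.*

**(1)** *In the direct version, put $a=n^{h-1/2}$, $\varrho=\delta^{1/2}$ and*
$$\mathcal E=a^2(\delta/v)^{1/2}+a\varrho\log n .$$

**(2)** *In the variance version, assume $\delta\ge cn^{-1/(2h+1)}$ and $n^c\le m\le v/\delta$. Put $a=1+m^{1/2}\delta^{1-h}$, $\varrho=\delta^{1/2}(1+n^{1-2h}\delta^{-h})$ and*
$$\mathcal E=a^2(\delta/v)^{1/2}+a\varrho\log n+\delta^{h-1/2}m^{-1/2}.$$

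*In either case, if $\mathcal E\to0$, then $\widehat H-h=\mathcal O_{\mathbb P}(\mathcal E+v^\eta)$.*

We select the parameters from the data. Let $\widetilde H$ be the variance version with $n\delta=\lceil n^{2/3}\rceil$, $m=\lceil n^{1/24}\rceil$ and $v=n^{-1/6}$. Let $\lfloor y\rfloor_2$ be the largest integer power of $2$ not exceeding $y$. The final estimator $\widehat H_n$ uses $v=\lfloor M_n(\widetilde H)^{-1/(2\eta+1)}\rfloor_2$. It is the direct version if $\widetilde H<H_c$. Otherwise it is the variance version with
$$
n\delta=\big\lfloor n^{2\widetilde H/(2\widetilde H+1)}\big\rfloor_2,\qquad m=\big\lfloor\min\{\delta^{2\widetilde H-2},v/\delta\}\big\rfloor_2 .
$$
It depends only on the data, $t_0$ and $\eta$.

**Theorem 4.2.** *Let $\Phi$ satisfy (N), let $\Phi_n\to\Phi$ in $\mathcal L$, and let $H_n\in\mathcal H$. Then, under $(\Phi_n,H_n)$,*
$$
\widehat H_n-H_n(t_0)=\mathcal O_{\mathbb P}\big(r_n(H_n(t_0))\big).
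$$

Let $P^n_{\Phi,H}$ denote the law of the observations.

**Theorem 4.3.** *Let $\Phi\in\mathcal L$ with $\Phi_w(t_0,\cdot,\cdot)\neq0$ almost everywhere. Let $h\in(1/2,1)$ and $d_n>0$.*

**(1)** *If $d_n=o\big(r_n(h)(\log n)^{-2\eta/(2\eta+1)}\big)$, there are $H_n\to h$ in $C^\eta$ with $H_n(t_0)=h+d_n$ such that*
$$\|P^n_{\Phi,H_n}-P^n_{\Phi,h}\|_{TV}\to0.$$

**(2)** *If $h\ne H_c$ and $d_n=o(r_n(h))$, there are such $H_n$, and links $\Phi_n(t,w,x)=\Phi(t,w,\lambda_n(t)x)$ converging to $\Phi$ in $\mathcal L$, such that*
$$\|P^n_{\Phi_n,H_n}-P^n_{\Phi,h}\|_{TV}\to0.$$

In both cases, every estimator errs by at least $d_n/2$ with probability at least $1/2-o(1)$ under one of the two laws. Hence $r_n(h)$ is the exact local minimax rate at every link satisfying (N), for every $h\ne H_c$. At $H_c$, or when the link is known, the exponent of $n$ is still exact.

## 5. Examples and comparison with benchmark rates

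For $\Phi=wx$ we have $J=x$, and for $\Phi=w^2+x^2$ we have $J=-4x$. Both examples of [13] therefore satisfy (N). In the second, $\Phi_w^2=4W^2$ has a Brownian part, the slopes $\hat\tau_b$ approach $4$, and the residual is a noisy version of $-4X^2$.

For $\eta=2$, the smoothness assumed in [13], the rates are as follows.

| $h$ | direct version alone | optimal rate |
|---|---|---|
| $0.6$ | $n^{-6/25}$ | $n^{-6/25}$ |
| $0.7$ | $n^{-2/25}$ | $n^{-1/6}$ |
| $0.8$ | no rate | $n^{-2/13}$ |

Condition (N) cannot be omitted. For $\Phi=w+x$ and constant $H>3/4$, no consistent estimator exists, by [4].

## 6. Conclusion

For a non-additive link, the threshold $3/4$ of the additive model plays no role. Below $(1+\sqrt{17})/8$ the exponent is best estimated from the increments, and above it from the realized variance. We have not determined the logarithmic factor at the critical value or for a known link. The results are asymptotic, and we make no claim about small samples.

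## 7. Proof of Theorem 4.2

We drop the index $n$ from $\Phi_n$ and $H_n$. All times used lie in the window $|t-t_0|\le3v$. Since $v\log n\to0$, we have $y^{H(t)}\asymp y^h$ there, for $1/n\le y\le1$. The constant $c>0$ may decrease from line to line.

We write $Y=O(y)$ if $\|Y\|_p\le C_py$ for every finite $p$, uniformly in all indices. Thus the maximum of at most $n$ variables that are $O(n^{-c})$ tends to $0$ in probability.

It suffices to argue outside events of arbitrarily small probability. The supremum of $|U|$ over the window is tight, so after a cutoff we may assume that all the derivatives in the definition of $\mathcal L$ are bounded. Put
$$\Theta=\Phi_w^2,\qquad \mathcal G_t=\sigma(\widetilde B)\vee\sigma(W(s):s\le t).$$

For $\Psi\in\{\Phi,\Theta\}$, Taylor's formula gives
$$
\Delta_{i,r}\Psi(U)=\Psi_w(U(s_i))\Delta_{i,r}W+O(\delta^h),\tag{7.1}
$$
$$
\mathbb E[\Delta_{i,r}\Psi(U)\mid\mathcal G_{s_i}]=\Psi_x(U(s_i))\Delta_{i,r}X+O(\delta^{h+1/2}).\tag{7.2}
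$$
For (7.2), note that for $0\le y\le6\delta$,
$$
\mathbb E[\Psi(U(s+y))\mid\mathcal G_s]=\Psi+y\big(\Psi_t+\tfrac12\Psi_{ww}\big)+\Psi_x\,(X(s+y)-X(s))+O(\delta^{h+1/2}),
$$
with coefficients evaluated at $U(s)$. The filter removes the part that is affine in $y$.

Fix $r$ and bounded deterministic weights $k_i$. Put $H_i=H(s_i)$ and
$$
e_i=\delta^{-h}\Delta_{i,r}B(\cdot,H_i),\qquad\bar e_i=\delta^{-h}\Delta_{i+4r,r}B(\cdot,H_i),\qquad\zeta_i=e_i\bar e_i-\mathbb Ee_i\bar e_i .
$$
The next two lemmas are proved in the Appendix.

**Lemma 7.1.**

**(a)** *$\delta^{-h}\Delta_{i,r}X=e_i+O(\delta^{1/2})$ and $\delta^{-h}\Delta_{i+4r,r}X=\bar e_i+O(\delta^{1/2})$.*

**(b)** *$\mathbb Ee_i\bar e_i=r^{2H_i}\gamma_i$, where $\gamma_i=\delta^{2H_i-2h}\gamma(H_i)$ and $\gamma$ is continuous and nonzero on $(1/2,1)$.*

**(c)** *Let $I\subset\nu$ be an interval with first element $i'$. If a process $g$ satisfies $\|g(t)-g(s)\|_4\le C|t-s|^{1/2}$, then*
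$$
\Big\|\sum_{i\in I}k_ig(s_i)\zeta_i\Big\|_2\le C\|g(s_{i'})\|_4|I|^{1/2}+C|I|\delta^{1/2}\log n .
$$

No independence between $g$ and $\zeta$ is required in (c).

**Lemma 7.2.** *In the variance version,*
$$
\Delta_{i,r}\widehat V=\Delta_{i,r}\Theta(U)+N_{i,r}+O(\delta^h\varrho),\qquad \Delta_{i,r}Z^n=\Delta_{i,r}Z+O(\delta^h\varrho),
$$
*where $N_{i,r}=O(\delta^h)$ and $\mathbb E[N_{i,r}\mid\mathcal G_{s_i}]=0$.*

Note that $\varrho\le2$. The slopes estimate $\tau_b=2\Phi_{ww}(U(T_b))$.

**Lemma 7.3.** *For each $\varepsilon>0$ there are uniformly bounded, $\mathcal G_{T_b}$-measurable variables $\tilde\tau_b=\tau_b+O(a\delta^{h-1/2})$ that equal $\hat\tau_b$ for all $b$, outside an event of probability at most $\varepsilon+o(1)$.*

**Proof.** We have $\Theta_w-\tau_b\Phi_w=\Phi_w(2\Phi_{ww}-\tau_b)$, which is $O((m\delta)^{1/2})$ at the times used in $\hat\tau_b$. By (7.1) and Lemma 7.2,
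$$\Delta_{j,1}(\widehat V-\tau_bZ^n)=O(m^{1/2}\delta+\delta^h)=O(a\delta^h).$$
Similarly, $\Delta_{j,1}Z^n=\Phi_w(U(T_b))\Delta_{j,1}W+O(\delta^{1/2}n^{-c})$. The variables $\Delta_{j,1}W$ are Gaussian and $3$-dependent, with variance $c_0\delta$ for a constant $c_0>0$. So the denominator $Q_b$ of $\hat\tau_b$ satisfies
$$Q_b/(m\delta)=c_0\Phi_w(U(t_0))^2+O(n^{-c}).$$
By (N), for small $c_1>0$ we have $\min_bQ_b\ge c_1m\delta$ with probability at least $1-\varepsilon-o(1)$.

On the event $Q_b\ge c_1m\delta$, the Cauchy–Schwarz inequality bounds $|\hat\tau_b-\tau_b|$ by a variable that is $O(a\delta^{h-1/2})=O(n^{-c})$. Put $\tilde\tau_b=\hat\tau_b$ if $Q_b\ge c_1m\delta$ and $|\hat\tau_b-\tau_b|\le1$, and $\tilde\tau_b=\tau_b$ otherwise. $\square$

**Proof of Proposition 4.1.** In the variance version, replace $\hat\tau_b$ by $\tilde\tau_b$ and put $\Psi_b=\Theta-\tilde\tau_b\Phi$. The two key identities are
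$$
\partial_w\Psi_b=\Phi_w(2\Phi_{ww}-\tilde\tau_b),\qquad\partial_x\Psi_b=2J+\Phi_x(2\Phi_{ww}-\tilde\tau_b).\tag{7.3}
$$
Along block $b$, the bracket is $O(a\delta^{h-1/2})$. In the direct version, use a single block with $\Psi_b=\Phi$ and $R_b=Z$. Let $\beta^0=2J$ in the variance version and $\beta^0=\Phi_x$ in the direct version.

For $i$ in block $b$, put
$$
\beta_i=\partial_x\Psi_b(U(s_i)),\qquad z_i=\delta^{-h}\Delta_{i,r}R_b,\qquad\bar z_i=\delta^{-h}\Delta_{i+4r,r}R_b .
$$
By (7.1)–(7.3) and Lemmas 7.1(a) and 7.2, both $z_i$ and $\bar z_i$ are $O(a)$, and
$$
\mathbb E[z_i\mid\mathcal G_{s_i}]=\beta_ie_i+O(\varrho),\qquad\mathbb E[\bar z_i\mid\mathcal G_{s_{i+4r}}]=\beta_i\bar e_i+O(\varrho).
$$
Now $z_i$ is $\mathcal G_{s_{i+4r}}$-measurable and $\beta_i\bar e_i$ is $\mathcal G_{s_i}$-measurable. Conditioning twice gives
$$\mathbb E[z_i\bar z_i\mid\mathcal G_{s_i}]=\beta_i^2e_i\bar e_i+O(a\varrho).$$
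The differences $z_i\bar z_i-\mathbb E[z_i\bar z_i\mid\mathcal G_{s_i}]$ are $O(a^2)$, and they are orthogonal when their indices differ by at least $14$. Hence
$$
\Big\|\frac1{|\nu|}\sum_ik_i(z_i\bar z_i-\beta_i^2e_i\bar e_i)\Big\|_2\le C\big(a^2|\nu|^{-1/2}+a\varrho\big).
$$

Next apply Lemma 7.1(c) on all of $\nu$ with $g=\beta^0(U)^2$. In the variance version, apply it also on each block with $g=(\partial_x\Psi_b(U))^2-\beta^0(U)^2$, whose initial value is $O(a\delta^{h-1/2})$ by (7.3). This gives
$$
\Big\|\frac1{|\nu|}\sum_ik_i\beta_i^2\zeta_i\Big\|_2\le C\big(|\nu|^{-1/2}+\delta^{1/2}\log n+a\delta^{h-1/2}m^{-1/2}\big),
$$
where the last term is absent in the direct version. That term equals $\delta^{h-1/2}m^{-1/2}+\delta^{1/2}$.

Put $w_i=\beta_i^2\gamma_i$, which is bounded and does not depend on $r$. We have shown that
$$
\Big\|\frac1{|\nu|}\sum_ik_i\big(\delta^{-2h}A_{i,r}-r^{2H_i}w_i\big)\Big\|_2\le C\mathcal E.\tag{7.4}
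$$
Moreover, $\max_i\mathbb E|w_i-w^0|\to0$, where $w^0=\gamma(h)\beta^0(U(t_0))^2$. By (N), $1/w^0$ is tight.

Let $P$ be the Taylor polynomial of degree $\eta-1$ of $u\mapsto4^{H(t_0+vu)}$ at $0$. Regard (3.1) as a linear system for the coefficients of $\widehat P-P$, and divide it by $|\nu|\delta^{2h}$. By (7.4), its matrix is
$$w^0\Big(\tfrac12\int_{-1}^1u^{l+l'}du\Big)_{l,l'}+o_{\mathbb P}(1),$$
and its right-hand side is $\mathcal O_{\mathbb P}(\mathcal E+v^\eta)$. The displayed Gram matrix is invertible, so $\widehat P(0)-4^h=\mathcal O_{\mathbb P}(\mathcal E+v^\eta)$. $\square$

**Proof of Theorem 4.2.** For the preliminary estimator, $a^2\le Cn^{1/24}$, $(\delta/v)^{1/2}\asymp n^{-1/12}$ and $\varrho\le C(n^{-1/6}+n^{-(5/3)(h-1/2)})$. Also, $a$ is bounded when $h\le15/16$. Hence $\mathcal E\le n^{-c}$, and $|\widetilde H-h|\le1/\log n$ with probability tending to one.

On that event, each selected parameter is within a constant factor of its value at $h$. Being rounded to powers of $2$, the parameters range over a deterministic set of bounded size. It suffices to treat each choice separately. Write $M=M_n(h)$, so that $v^\eta\asymp(Mv)^{-1/2}\asymp r_n(h)$.

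If the direct version is selected, then $M\asymp n^{3-4h}$ and
$$\mathcal E\asymp(Mv)^{-1/2}+n^{h-1}\log n,\qquad n^{h-1}\le CM^{-1/2}.$$

If the variance version is selected, then $M\asymp1/\delta$, $a\le C$ and
$$n^{1-2h}\delta^{-h}\asymp n^{(1+h-4h^2)/(2h+1)}\le C.$$
The choice of $m$ gives $\delta^{h-1/2}m^{-1/2}\le C(\delta/v)^{1/2}$. Hence $\mathcal E\le C(Mv)^{-1/2}+CM^{-1/2}\log n$.

In both cases $\mathcal E+v^\eta\le Cr_n(h)$. $\square$

## 8. Proof of Theorem 4.3

Write $d=d_n$, $M=M_n(h)$ and $\Lambda=n^{1/(2h+1)}$. Choose $\Lambda_*$ and $\mathcal I$ as follows.

- For part (1), take $\Lambda_*=1$ and $\mathcal I=M\log^2n$.
- For part (2), take $\mathcal I=M$, with $\Lambda_*=n$ if $h<H_c$ and $\Lambda_*=\Lambda$ if $h>H_c$.

Put $\ell(\mu)=1+|\log(\mu/\Lambda_*)|$ and $v=\mathcal I^{-1/(2\eta+1)}$. In every case $d=o(v^\eta)$, $\Lambda v\ge n^c$ and
$$
d^2v\big(\Lambda\ell(\Lambda)^2+n^{3-4h}\ell(n)^2\big)\le Cd^2v\mathcal I\to0.\tag{8.1}
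$$

Take $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le\varphi(0)=1$, and set
$$
H_n(t)=h+d\,\varphi((t-t_0)/v),\qquad\lambda_n(t)=\Lambda_*^{H_n(t)-h}.
$$
Then $H_n\to h$ in $C^\eta$ and $\lambda_n\to1$ in $C^{3/2}$. We must compare the data obtained through the same link $\Phi$ from
$$X^0=B(\cdot,h)\qquad\text{and}\qquad X^1(t)=\lambda_n(t)B(t,H_n(t)).$$

Let $\Sigma_0$ and $\Sigma_1$ be their covariance matrices on the grid $\{1/n,\dots,1\}$, and let $\mathcal T=[t_0-3v,t_0+3v]$. For $x\in\mathbb R^n$, with $x_0=0$, define the linear maps
$$\vartheta_ix=(x_{i-1},y_i),\qquad y_i=\sqrt n\,(x_i-x_{i-1}).$$

**Lemma 8.1.** *We can write $\Sigma_1=\Sigma'+D$ with symmetric matrices such that:*

**(a)** *$\|\Sigma_0^{-1/2}(\Sigma'-\Sigma_0)\Sigma_0^{-1/2}\|_{HS}\to0$;*

**(b)** *$D$ is supported in $\mathcal T\times\mathcal T$, and the $2\times2$ matrices $\mathsf D_{ij}=\vartheta_iD\vartheta_j^{\top}$ satisfy $\sum_{i,j}\|\mathsf D_{ij}\|^2\to0$ and $\max_i\|\mathsf D_{ii}\|\le n^{-c}$.*

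The proof is in the Appendix. We first apply the lemma to a monotone link.

**Lemma 8.2.** *Let $\Psi\in\mathcal L$ be affine outside a compact set, with $|\Psi_w|\ge c$. For $x$ independent of $W$, put*
$$
\mathsf O=\Big(\big(\Psi(i/n,W(i/n),x_i)\big)_{i\le n},\ (x_i)_{i/n\notin\mathcal T}\Big).
$$
*The total variation distance between the laws of $\mathsf O$ under $x\sim N(0,\Sigma_0)$ and $x\sim N(0,\Sigma_1)$ tends to $0$.*

**Proof.** By Lemma 8.1(a), $\Sigma'$ is positive definite for large $n$. The Gaussian formula for relative entropy and Pinsker's inequality show that $N(0,\Sigma')$ and $N(0,\Sigma_0)$ are at distance $o(1)$. It remains to move along $\Sigma_\theta=\Sigma'+\theta D$, $0\le\theta\le1$.

Let $G(t,\cdot,x)$ be the inverse of $\Psi(t,\cdot,x)$, and let $\phi$ be the standard normal density. Given $x$, the first component of $\mathsf O$ is a Markov chain. Its transition density from $z'$ to $z$ depends on $x$ only through $\vartheta_ix=(x',y)$:
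$$
p_i=\sqrt n\,\phi(g)\,\big|G_z(\tfrac in,z,x'+\tfrac y{\sqrt n})\big|,\qquad g=\sqrt n\Big(G(\tfrac in,z,x'+\tfrac y{\sqrt n})-G(\tfrac{i-1}n,z',x')\Big).
$$
Under $p_i$, the variable $g$ is standard normal. Since $\sqrt n|z-z'|\le C(1+|g|+|y|)$, the first two derivatives of $g$ in $(x',y)$ obey the same bound. Therefore $S_i=\nabla p_i/p_i$ and $S_i'=\nabla^2p_i/p_i$ are bounded by $C(1+|g|+|y|)^4$.

As $p_i$ integrates to one, $(S_i)$ and $(S_i')$ are martingale differences given $x$. Their conditional second moments are at most $K_x=C(1+\max_i|y_i|)^8$.

The Gaussian density satisfies the heat equation $\partial_\theta=\frac12\sum_{k,l}D_{kl}\partial_{x_k}\partial_{x_l}$. Only coordinates in $\mathcal T$ occur in this sum, and $\mathsf O$ does not contain them. Integrating by parts onto $\prod_ip_i$ gives, for measurable $|f|\le1$,
$$
\frac{d}{d\theta}\mathbb E_\theta f(\mathsf O)=\mathbb E_\theta[f(\mathsf O)\,\mathcal W],\qquad\mathcal W=\sum_{j<i}S_i^\top\mathsf D_{ij}S_j+\frac12\sum_i\operatorname{tr}(\mathsf D_{ii}S_i').
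$$
Using martingale orthogonality, twice for the double sum,
$$\mathbb E_\theta[\mathcal W^2\mid x]\le CK_x^2\sum_{i,j}\|\mathsf D_{ij}\|^2.$$
Under $\Sigma_\theta$, each $y_i$ has variance at most $Cn^{1-2h}+\|\mathsf D_{ii}\|\le Cn^{-c}$, so $\mathbb E_\theta K_x^2$ is bounded. Thus $\sup_\theta\mathbb E_\theta|\mathcal W|\to0$, and integration in $\theta$ finishes the proof. $\square$

**Proof of Theorem 4.3.** Take a point with $\Phi_w(t_0,w_0,x_0)\neq0$. Interpolating between $\Phi$ and its affine approximation with a cutoff of small radius gives a link $\Psi$ as in Lemma 8.2 that equals $\Phi$ near this point.

Let $t_-$ be the last grid time before $\mathcal T$. Let $E$ be a Borel subset of a sufficiently small disc around $(w_0,x_0)$. Since $\Psi$ is invertible in $w$, the vector $\mathsf O$ determines $U$, and hence $Z$, at all grid times outside $\mathcal T$. On the event $\{(W,X)(t_-)\in E\}$, we have $Z=\Psi(U)$ throughout $\mathcal T$, except with probability $o(1)$ under either law.

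By Lemma 8.2, the two expectations of
$$f\big((Z(i/n))_i\big)\,\mathbf 1\{(W,X)(t_-)\in E\}$$
therefore differ by $o(1)$, uniformly in $|f|\le1$.

The law of $(W,X)(t_-)$ is the same in both models and converges in total variation to a nondegenerate Gaussian law. Since $\Phi_w(t_0,\cdot,\cdot)\ne0$ almost everywhere, finitely many disjoint sets $E$ cover all but an arbitrarily small part of its mass. Summing over these sets proves both statements. $\square$

## 9. Appendix

### 9.1. Proof of Lemma 7.1

The harmonizable representation shows that, for $\alpha$ in a compact subset of $(0,1)$, the derivatives $\partial_\alpha B$ and $\partial_\alpha^2B$ are bounded in $L^2$ and
$$
\|\partial_\alpha B(t,\alpha)-\partial_\alpha B(s,\alpha)\|_2\le C|t-s|^\alpha\log(2/|t-s|).\tag{9.1}
$$

**(a)** For $|t-s_i|\le14\delta$, it follows that
$$X(t)-B(t,H_i)=(H(t)-H_i)\,\partial_\alpha B(s_i,H_i)+O(\delta^{3/2}).$$
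The filter applied to $H$ is $O(\delta^2)$, and $\delta^{3/2-h}\le\delta^{1/2}$. This proves (a).

**(b)** At unit scale the filter has the form $f\mapsto\int Kf''$, where $K\ge0$ is supported in $[0,3]$. By (1.1) and scaling, (b) holds with
$$
\gamma(\alpha)=-C_0(2\alpha)\prod_{j=0}^3(2\alpha-j)\iint K(y)K(y')(4+y'-y)^{2\alpha-4}\,dy\,dy',
$$
which is nonzero on $(1/2,1)$.

**(c)** The same computation bounds the covariance of $e_i$ or $\bar e_i$ with $e_j$ or $\bar e_j$ by $C(1+|i-j|)^{-2}$. By Wick's formula and the equivalence of moments in the second Gaussian chaos,
$$\Big\|\sum_{i\in I'}k_i\zeta_i\Big\|_4\le C|I'|^{1/2}\quad\text{for every interval }I'.$$
This handles the constant part $g(s_{i'})$.

For the rest, let $i_q=i'+2^q\lfloor(i-i')/2^q\rfloor$ and write
$$g(s_i)-g(s_{i'})=\sum_{q:\,2^q\le|I|}\big(g(s_{i_q})-g(s_{i_{q+1}})\big).$$
The $q$-th difference is constant on each of at most $2|I|2^{-q}$ intervals of length at most $2^q$. By Hölder's inequality, each interval contributes at most $C(2^q\delta)^{1/2}2^{q/2}$ in $L^2$. Summing over the intervals and the $O(\log n)$ levels proves (c). $\square$

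### 9.2. Proof of Lemma 7.2

The assumption on $\delta$ gives
$$(n\delta)^{-1/2}\le C\delta^h,\qquad n^{-1/2}+n^{1-2h}\delta^{1/2}\le C\delta^h\varrho .$$
The statement on $Z^n$ follows from $Z^n-Z=O(n^{-1/2})$.

Let $\omega_l$ and $y_l$ be $\sqrt n$ times the increments of $W$ and $X$ on $[l/n,(l+1)/n]$. Then $y_l=O(n^{1/2-h})$. On this cell, with coefficients evaluated at $U(l/n)$,
$$
\widehat V(t)=\Theta(U(t))+\big[\Phi_w^2(\omega_l^2-1)+2\Phi_w\Phi_x\omega_ly_l\big]+\Phi_x^2y_l^2+O(n^{-1/2}).
$$
The filter assigns weights of order $1/(n\delta)$, summing to zero, to at most $6n\delta$ cells. The brackets are $\mathcal G$-martingale differences. Their filtered sum is $N_{i,r}$, which is $O((n\delta)^{-1/2})$ by Burkholder's inequality.

In the term $\Phi_x^2y_l^2$, freeze $\Phi_x^2$ at time $s_i$, and replace $y_l$ by the normalized increment $y_l'$ of $B(\cdot,H_i)$. By (9.1),
$$y_l-y_l'=O(n^{-1/2}+n^{1/2-h}\delta\log n).$$
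So the two replacements cost $O(n^{-1/2}+n^{1-2h}\delta^{1/2})$.

The variables $(y_l')^2$ have constant mean, which the filter removes. Their covariances are at most $Cn^{2-4h}(1+|l-l'|)^{4H_i-4}$. Their filtered sum is therefore
$$
O\Big(\sqrt{\log n}\,\big(n^{1-2h}(n\delta)^{-1/2}+n^{-1}\delta^{2h-2}\big)\Big)=O\big(n^{1-2h}\delta^{1/2}+n^{-1/2}\big),
$$
where we used $h\ge1/2+1/L$ and $cn^{-1/2}\le\delta\le n^{-c}$. $\square$

### 9.3. Proof of Lemma 8.1

Put
$$
\sigma(\xi)=|\xi|^{-h-1/2},\qquad\sigma_t(\xi)=\sigma(\xi)\,|\xi/\Lambda_*|^{h-H_n(t)},\qquad g_t=\sigma_t-\sigma .
$$
Then $X^1(t)=\int(e^{it\xi}-1)\sigma_t\,d\widetilde B$, and $g_t=0$ for $|t-t_0|\ge v$. Differentiation gives
$$
|\partial_t^j\partial_\xi^kg_t|\le C_{jk}\,d\,v^{-j}|\xi|^{-h-1/2-k}\,\ell(|\xi|)\,e^{2d\ell(|\xi|)}.\tag{9.2}
$$
Write $\bar\ell=\ell e^{4d\ell}$. Since $d\log n\to0$, we have $\bar\ell\asymp\ell$ on $[1/n,n]$. Outside this range, the extra power of $|\xi|$ tends to zero and does not affect the convergent sums and integrals below.

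**Low frequencies.** Let $\psi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\psi_\Lambda=\psi(\cdot/\Lambda)$ and
$$
f_\xi(t)=\big(\psi_\Lambda(\xi)e^{it\xi}-1\big)g_t(\xi),\qquad\bar X(t)=X^0(t)+\int f_\xi(t)\,d\widetilde B(\xi).
$$

For a smooth compactly supported $f$ with $f(0)=0$, let $|f|_*$ be the Euclidean norm of $\Sigma_0^{-1/2}(f(i/n))_i$. Since $f(t)=\frac1{2\pi}\int(e^{it\xi}-1)\hat f(\xi)\,d\xi$, (1.1) gives
$$
|f|_*^2\le C\int|\xi|^{2h+1}|\hat f(\xi)|^2d\xi.\tag{9.3}
$$
Applying (9.3) to bumps of width $1/n$ shows that $\|\Sigma_0^{-1}\|\le Cn^3$.

Applying (9.3) to $f_\xi$, and interpolating between the $L^2$ norms of $f_\xi$ and $f_\xi''$, gives
$$
|f_\xi|_*^2\le Cd^2v\,\bar\ell(|\xi|)^2\,|\xi|^{-2h-1}\min(1,\xi^2)\big(v^{-1}+|\xi|\mathbf 1_{|\xi|\le2\Lambda}\big)^{2h+1}.
$$
By (8.1) and $d=o(v^2)$,
$$
b^2:=\int|f_\xi|_*^2\,d\xi\le Cd^2\big(v\Lambda\ell(\Lambda)^2+v^{-2h}\log^2n\big)\to0 .
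$$
Expanding the covariance matrix $\bar\Sigma$ of $\bar X$ yields
$$
\|\Sigma_0^{-1/2}(\bar\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_{HS}\le2b+b^2\to0.\tag{9.4}
$$

**High frequencies.** Put $\bar\sigma_t=\sigma+\psi_\Lambda g_t$. The kernel of $\bar X(t)$ is $e^{it\xi}\bar\sigma_t-\sigma_t$. Therefore
$$(\Sigma_1-\bar\Sigma)(t,s)=D_1(t,s)-D_2(t,s)-D_2(s,t),$$
where
$$
D_1(t,s)=\int e^{i(t-s)\xi}(1-\psi_\Lambda)(g_t\sigma_s+\bar\sigma_tg_s)\,d\xi,\qquad D_2(t,s)=\int e^{it\xi}(1-\psi_\Lambda)g_t\sigma_s\,d\xi .
$$
Let $\chi(t)=\psi'_0((t-t_0)/v)$, where $\psi'_0$ is a fixed smooth cutoff equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. Define
$$D(t,s)=\chi(t)\chi(s)D_1(t,s),\qquad\Sigma'=\Sigma_1-D.$$

Where $D_1-D$ is nonzero, $|t-s|\ge v$. Where $D_2(t,s)$ is nonzero, $t\ge t_0/2$. Both integrands are supported in $|\xi|\ge\Lambda$, and $\Lambda v\ge n^c$. Repeated integration by parts in $\xi$, using (9.2), shows that the entries of $\Sigma'-\bar\Sigma$ are $O(n^{-5})$. Together with (9.4) and the bound on $\Sigma_0^{-1}$, this proves (a).

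For (b), split $D$ smoothly into pieces $D^\mu$ with $|\xi|\asymp\mu$, for $\mu\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$. Since $v^{-1}\le\mu$, two integrations by parts give, for $j,k\le1$,
$$
|\partial_t^j\partial_s^kD^\mu(t,s)|\le Cd\,\bar\ell(\mu)\,\mu^{j+k-2h}(1+\mu|t-s|)^{-2}.
$$
Consequently
$$
\|\mathsf D_{ij}^\mu\|\le Cd\,\bar\ell(\mu)\,\mu^{-2h}\times\begin{cases}(1+\mu^2/n)(1+\mu|i-j|/n)^{-2},&\mu\le n,\\ n(1+|i-j|)^{-2},&\mu>n.\end{cases}
$$
Summing over $\mu$ gives $\max_i\|\mathsf D_{ii}\|\le n^{-c}$. Only $O(nv)$ values of $i$ contribute, so
$$
\Big(\sum_{i,j}\|\mathsf D^\mu_{ij}\|^2\Big)^{1/2}\le Cd\sqrt v\,\bar\ell(\mu)\times\begin{cases}n\mu^{-2h-1/2}+\mu^{3/2-2h},&\mu\le n,\\ n^{3/2}\mu^{-2h},&\mu>n.\end{cases}
$$
Now sum over $\mu$, using $n\Lambda^{-2h-1/2}=\Lambda^{1/2}$. When $h\ge3/4$, the terms $\bar\ell(\mu)\mu^{3/2-2h}$ with $\mu\le n$ total at most $C\log^2n=o(\Lambda^{1/2})$. In all cases,
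$$
\Big(\sum_{i,j}\|\mathsf D_{ij}\|^2\Big)^{1/2}\le Cd\sqrt v\,\big(\Lambda^{1/2}\ell(\Lambda)+n^{3/2-2h}\ell(n)\big),
$$
which tends to $0$ by (8.1). $\square$
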